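# Optimal Bounded Bregman Divergences on the Simplex

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how small the diameter of a Bregman divergence on the simplex $\Delta\subset\mathbb R^d$ can be, if it is 1-strongly convex with respect to the $\ell_1$ norm. We show that the answer is $\ln d+\ln\ln d+\frac32-\ln 2+o(1)$. The best $\omega$-potential exceeds this value by $\frac18+o(1)$, and the best generalized KL divergence of Krichene, Krichene and Bayen exceeds it by $\ln2-\frac12+o(1)$. We then show that their family is optimal, up to an additive constant, along the tradeoff between strong convexity, smoothness and boundedness. The same quantity also limits all online algorithms: if the regret on every interval $I$ is at most $a+b|I|$, then the least possible value of $8ab$ converges to the optimal diameter as $b\to0$. Finally, for our asymptotically optimal divergence, we reduce the projection in linear time to one scalar equation.**

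## I. Introduction

Given a distance generating function $\psi$ on the simplex $\Delta=\{x\in\mathbb R^d_+:\sum_ix_i=1\}$, the mirror descent method responds to a subgradient or loss vector $g^{(\tau)}$ with the update

$$x^{(\tau+1)}=\arg\min_{x\in\Delta}\ \eta_\tau\langle g^{(\tau)},x\rangle+D_\psi(x,x^{(\tau)}).\tag{1}$$

With a constant learning rate, the analysis needs only the strong convexity constant $\ell$ of $\psi$ and the divergence from the initial point. If the learning rate varies, or if performance is measured from an arbitrary round onward, one needs the *diameter* $D=\sup_{x,y}D_\psi(x,y)$, and the guarantees depend on the ratio $D/\ell$. The KL divergence has infinite diameter, and it can indeed fail with varying learning rates [14].

Krichene, Krichene and Bayen [13] studied the generalized KL divergence

$$D_{KL,\epsilon}(x,y)=\sum_{i=1}^d(x_i+\epsilon)\ln\frac{x_i+\epsilon}{y_i+\epsilon},$$

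which is induced by the exponential potential $u\mapsto e^{u-1}-\epsilon$. A shifted entropy is also used in [4]. They gave fast projection algorithms, and proved that this divergence is $\frac1{1+d\epsilon}$-strongly convex, $\frac1\epsilon$-smooth, and bounded by $\ln(1+\frac1\epsilon)$. Thus a larger $\epsilon$ improves two of the constants and degrades the third. In this article, we ask whether this tradeoff is particular to their family, or is forced on every Bregman divergence.

Earlier work on optimal regularizers concerns mainly the *range* $\max\psi-\min\psi$. In general geometries, a well-chosen regularizer is optimal for static regret up to logarithmic factors [18] or constant factors [8]. On the simplex, Samakhoana and Grimmer [17] give an elementary lower bound of about $0.8145\ln d$ on the range when $\ell=1$, and solve the cases $d=2,3$. Sharp strong convexity constants for the Tsallis family are computed in [1]. The best lower bound on $D/\ell$ that we know of is $(1-o(1))\ln d$, which follows from the minimax regret of prediction with expert advice [6, Theorem 3.7]. Since the entropy has range $\ln d$, no argument through the range or the static regret can give more than $\ln d$. On the other hand, the best choice of $\epsilon$ gives $\ln d+\ln\ln d+1+o(1)$.

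We show that the term $\ln\ln d$ is necessary, and we find the constant that follows it. Section II defines the problem. In Section III, we improve on the exponential potentials by flattening them near the vertices. Section IV contains the matching lower bound (Theorem 1) and its extension to divergences with prescribed smoothness (Theorem 2). In Section V, we show that the optimal ratio determines the best affine bound on interval regret among all algorithms (Theorem 3), and that the improved divergences admit an efficient projection (Theorem 4).

## II. Bounded Bregman divergences

Let $d\ge2$, and let $e_1,\dots,e_d$ be the vertices of $\Delta$. Let $\psi:\Delta\to\mathbb R$ be continuous and convex. Derivatives are taken within the affine hull of $\Delta$. For $x\in\Delta$, and for $y$ a relative interior point at which $\psi$ is differentiable, let

$$D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle .$$

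*Definition 1:* We say that $\psi$ has constants $(\ell,L,D)$, with $\ell>0$, if for all such $x,y$,

$$\frac\ell2\|x-y\|_1^2\le D_\psi(x,y)\le\frac L2\|x-y\|_1^2,\qquad D_\psi(x,y)\le D.\tag{2}$$

The value $L=\infty$ means that no smoothness is required. We denote by $C_d$ the infimum of $D/\ell$ over all $\psi$ and all such constants.

Following [13], an $\omega$-potential is an increasing $C^1$-diffeomorphism $\phi:(-\infty,a)\to(\omega,\infty)$, with $a\le\infty$ and $\omega\le0$, whose inverse is integrable on $(0,1)$. It induces $\psi(x)=\sum_i\int_1^{x_i}\phi^{-1}(u)\,du$. Let $C_d^\omega$ and $C_d^{\exp}$ be the infima of $D/\ell$ over $\omega$-potentials and over exponential potentials, so that $C_d\le C_d^\omega\le C_d^{\exp}$.

### A. Reduction to regular functions

Call $\psi$ *regular* if it is $C^\infty$ on a neighborhood of $\Delta$ in its affine hull. In this case (2) holds for all $x,y\in\Delta$, and the Hessian form $Q_x(h)=\langle h,\nabla^2\psi(x)h\rangle$ satisfies

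$$\ell\|h\|_1^2\le Q_x(h)\le L\|h\|_1^2\qquad\text{for } x\in\Delta,\ \textstyle\sum_ih_i=0.\tag{3}$$

Conversely, for any $C^2$ function, (3) implies the quadratic bounds in (2), by Taylor's formula.

*Proposition 1:* If $\psi$ has constants $(\ell,L,D)$ and $D'>D$, then some regular function has constants $(\ell,L,D')$. If $\psi(x)=\sum_if(x_i)$ with $f$ convex, then the regular function can be taken of the same form, with $f$ convex and $C^\infty$.

*Proof:* Let $U$ have a $C^\infty$, permutation invariant density with compact support in the relative interior of $\Delta$. For $\theta\in(0,1)$, write $x_\theta=(1-\theta)x+\theta U$. The convolution $\psi_\theta(x)=(1-\theta)^{-2}\,\mathbb E\,\psi(x_\theta)$ is regular. Since $\psi$ is locally Lipschitz and almost everywhere differentiable in the relative interior, we can differentiate under the expectation, and

$$D_{\psi_\theta}(x,y)=(1-\theta)^{-2}\,\mathbb E\,D_\psi(x_\theta,y_\theta).$$

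Thus $\psi_\theta$ has constants $(\ell,L,D/(1-\theta)^2)$, and we take $\theta$ small. The second claim holds because the $U_i$ share the same smooth density. ∎

*Example 1 (Small dimensions):* Let $\psi$ be regular with $\ell=1$, and let $u$ be the barycenter of $\Delta$. Then

$$d(d-1)D\ge\sum_{i,j}D_\psi(e_j,e_i)=d\sum_i\langle\nabla\psi(e_i)-\nabla\psi(u),e_i-u\rangle\ge4(d-1)^2 .$$

The bound is attained by $\|x\|_2^2$ when $d=2$, and by $\frac43\|x\|_2^2$ when $d=3$. Therefore $C_2=2$ and $C_3=\frac83$.

### B. Interpretation as a Pinsker inequality

Consider a loss $\lambda:\Delta\to[0,1]^d$, where $\lambda_i(y)$ is charged to the forecast $y$ on outcome $i$. It is $\ell$-strongly proper [9] if $\langle x,\lambda(y)-\lambda(x)\rangle\ge\frac\ell2\|x-y\|_1^2$ for all $x,y$. The left-hand side is then the Bregman divergence of $\psi(x)=\sup_y\langle x,-\lambda(y)\rangle$, and it is at most 1. Conversely, a regular $\psi$ with $D=1$ gives such a loss, namely $\lambda_i(y)=D_\psi(e_i,y)$. Hence $1/C_d$ is the supremum of the Pinsker constants of proper losses with values in $[0,1]$.

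## III. Upper bounds with corrected exponential potentials

Pinsker's inequality is not tight at a distribution which has an atom of mass greater than $\frac12$; see Ordentlich and Weinberger [15]. At such points, the entropy has more curvature than strong convexity requires, and we can remove the excess. Let

$$\rho_\star(q)=\begin{cases}0,&0<q\le\frac12,\\[2pt] \frac1{q(1-q)}-4,&\frac12<q<1.\end{cases}$$

*Definition 2:* Let $\epsilon>0$ and $S=1+d\epsilon$. For a continuous $\rho$ with $0\le\rho\le\rho_\star$, define

$$G(q)=\int_0^q(q-u)\rho(u)\,du,\qquad F(q)=q\ln q-G(q),\qquad \psi_{\epsilon,\rho}(x)=S\sum_{i=1}^dF\Big(\frac{x_i+\epsilon}S\Big).$$

The choice $\rho=0$ induces $D_{KL,\epsilon}$. For $\rho=\rho_\star$, the function $F$ is concave on $(\frac34,1)$, but $\psi_{\epsilon,\rho}$ is still strongly convex on the simplex, as we show next.

*Proposition 2:* The function $\psi_{\epsilon,\rho}$ has constants

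$$\ell=\frac1S,\qquad L=\frac1{2\epsilon},\qquad D=\max\Big\{\ln\Big(1+\frac1\epsilon\Big)-S\,G\Big(\frac{1+\epsilon}S\Big),\ (1+\epsilon)\ln2\Big\}.$$

*Proof:* Let $q_i=(x_i+\epsilon)/S$, so that $q\in\Delta$ and $S\,Q_x(h)=\sum_iF''(q_i)h_i^2$. If all $q_i\le\frac12$, this sum equals $\sum_ih_i^2/q_i$, which is at least $\|h\|_1^2$ by the Cauchy–Schwarz inequality.

Otherwise, say $q_1>\frac12$. Let $u=|h_1|$ and $v=\sum_{j\ge2}|h_j|$, and note that $v\ge u$ because $h$ sums to zero. Using $F''(q_1)\ge4-\frac1{1-q_1}$, and Cauchy–Schwarz on the other coordinates,

$$S\,Q_x(h)\ge4u^2+\frac{v^2-u^2}{1-q_1}\ge2u^2+2v^2\ge\|h\|_1^2 .$$

For smoothness, we have $Q_x(h)\le\|h\|_2^2/\epsilon\le\|h\|_1^2/(2\epsilon)$, since $\|h\|_\infty\le\frac12\|h\|_1$.

To bound the diameter, it suffices by convexity in $x$ to take $x=e_i$. With $q'_j=(y_j+\epsilon)/S$,

$$D_{\psi_{\epsilon,\rho}}(e_i,y)=D_{KL,\epsilon}(e_i,y)-S\sum_jD_G(q_j,q_j'),$$

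where $D_G\ge0$ is the Bregman divergence of the convex function $G$. If $q_i'\le\frac12$, then $D_G(q_i,q_i')=G(\frac{1+\epsilon}S)$, and we use the bound $D_{KL,\epsilon}\le\ln(1+\frac1\epsilon)$ of [13, Proposition 6]. If $q_i'>\frac12$, then the $i$-th term of $D_{KL,\epsilon}(e_i,y)$ is at most $(1+\epsilon)\ln2$, and the other terms are non-positive. ∎

In particular, $D_{KL,\epsilon}$ is $\frac1{2\epsilon}$-smooth, which halves the estimate in [13]. For fixed $\rho$, the diameter bound becomes

$$D=\ln\tfrac1\epsilon-G(1)+o(1)\qquad\text{as } d\epsilon\to0.\tag{4}$$

In the rest of the article, we write $N=d\ln d$.

*Proposition 3:* As $d\to\infty$,

$$C_d\le\ln N+\tfrac32-\ln2+o(1),\qquad C_d^\omega\le\ln N+\tfrac{13}8-\ln2+o(1),\qquad C_d^{\exp}=\ln N+1+o(1).$$

*Proof:* Take $\epsilon=1/N$. Then $S=1+1/\ln d$, and (4) gives

$$D/\ell=\ln N+1-G(1)+o(1).$$

For $\rho=\rho_\star$, we have $G(1)=\int_{1/2}^1\big(\frac1q-4(1-q)\big)dq=\ln2-\frac12$, which proves the first bound.

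For the second, fix $\theta\in(0,1)$ and take $\rho(q)=\min\{\rho_\star(q),(1-\theta)/q\}$, extended by $(1-\theta)/q$ for $q\ge1$. Then $F''(q)\ge\theta/q$ on $(0,\infty)$. Hence $u\mapsto F'(\frac{u+\epsilon}S)$ is an increasing $C^1$-diffeomorphism from $(-\epsilon,\infty)$ onto $\mathbb R$. Its inverse is a $(-\epsilon)$-potential which induces $\psi_{\epsilon,\rho}$ up to an additive constant. As $\theta\to0$,

$$G(1)\to\ln2-\tfrac12-\int_{3/4}^1\big(1-4(1-q)\big)\,dq=\ln2-\tfrac58 .$$

The choice $\rho=0$ gives $C_d^{\exp}\le\ln N+1+o(1)$. For the reverse inequality, let $\epsilon>0$ be arbitrary. The diameter is at least $D_{KL,\epsilon}(e_1,e_2)=\ln(1+\frac1\epsilon)=:u$. Applying (3) at the barycenter, to a vector with $2\lfloor d/2\rfloor$ entries equal to $\pm1$, gives $\ell\le\frac d{(d-1)S}$. Therefore

$$\frac D\ell\ge\Big(1-\frac1d\Big)\Big(u+\frac{du}{e^u-1}\Big).$$

Let $u_0=\ln d-1$. If $u\ge u_0$, the last factor is at least $u+du_0e^{-u}\ge\ln(du_0)+1=\ln N+1-o(1)$. If $u\le u_0$, it is at least $eu_0$, because $u/(e^u-1)$ is decreasing, and $eu_0>\ln N+1$ for large $d$. ∎

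## IV. Lower bounds for arbitrary Bregman divergences

We now show that these constructions are optimal. The diameter bounds the curvature of $\psi$ from above along each segment that ends at a vertex, while strong convexity bounds weighted sums of these curvatures from below. We compare the two bounds by averaging them over a heavy-tailed product distribution.

### A. Two inequalities on the curvature

Let $\psi$ be regular, with constants $(1,\infty,D)$. For $y\in(0,\infty)^d$, define

$$M=\sum_iy_i,\qquad x=\frac yM,\qquad \kappa_i(y)=\frac{Q_x(e_i-x)}M\ge0 .$$

*Proposition 4:* For every $i$, and for any fixed values of the coordinates $y_j$, $j\ne i$,

$$\int_0^\infty\kappa_i(y)\,dy_i\le D.$$

*Proof:* Let $p=y_i/M$ and $x^0=(y-y_ie_i)/(M-y_i)$. The point $x^0$ does not depend on $y_i$. We have $x=x^0+p(e_i-x^0)$, $e_i-x=(1-p)(e_i-x^0)$, and $dy_i/M=dp/(1-p)$. By Taylor's formula, the integral equals

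$$\int_0^1(1-p)\,Q_{x^0+p(e_i-x^0)}(e_i-x^0)\,dp=D_\psi(e_i,x^0)\le D.\qquad∎$$

*Proposition 5:* For all $w\in\mathbb R_+^d$ and $\beta\in[0,1]$,

$$w_1^2\kappa_1+\frac{1-\beta}{1+\beta}\sum_{j\ge2}w_j^2\kappa_j\ \ge\ \frac1M\Big[(1+\beta)w_1(1-x_1)+(1-\beta)\sum_{j\ge2}w_j(1-x_j)\Big]^2 .$$

The same holds with any other index in place of 1.

*Proof:* Let $\sigma_1=1$, and let $\sigma_2,\dots,\sigma_d$ be independent random signs with mean $-\beta$. Consider the zero-sum vector

$$v=\sum_i(\sigma_i+\beta)\,w_i\,(e_i-x).$$

Since $\mathbb E(\sigma_i+\beta)(\sigma_j+\beta)=0$ for $i\ne j$,

$$\mathbb E\,Q_x(v)=M\Big[(1+\beta)^2w_1^2\kappa_1+(1-\beta^2)\sum_{j\ge2}w_j^2\kappa_j\Big].$$

Next, $\mathbb E\langle\sigma,x\rangle=x_1-\beta(1-x_1)$. For $j\ge2$, the expectation $\mathbb E(\sigma_j+\beta)\sigma_k$ equals $1-\beta^2$ if $k=j$, and 0 otherwise. Thus

$$\mathbb E\langle\sigma,v\rangle=(1+\beta)^2w_1(1-x_1)+(1-\beta^2)\sum_{j\ge2}w_j(1-x_j).$$

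By (3) and Jensen's inequality, $\mathbb E\,Q_x(v)\ge\mathbb E\|v\|_1^2\ge(\mathbb E\langle\sigma,v\rangle)^2$. Dividing by $M(1+\beta)^2$ gives the claim. ∎

### B. The optimal diameter

Let $Y_1,\dots,Y_d$ be independent, with density $(1+u)^{-2}$ on $(0,\infty)$. Write $m=\sum_{j\ge2}Y_j$ and $Y^*=\max_{j\ge2}Y_j$. We need the following form of the classical weak law for variables with infinite mean [7].

*Proposition 6:* As $d\to\infty$, we have $\mathbb P(m<N/2)=o(1/\ln d)$ and, in probability,

$$\frac mN\to1,\qquad\frac{Y^*}N\to0,\qquad\frac1N\sum_{j\ge2}\min(Y_j,\ln^2d)\to0 .$$

*Proof:* For $K>0$, we have $\mathbb E\min(Y_j,K)=\ln(1+K)$ and $\mathbb E\min(Y_j,K)^2\le2K$. The last limit follows from Markov's inequality.

Now take $K=d\sqrt{\ln d}=o(N)$. Then $\mathbb P(Y^*>K)\le d/K\to0$. The sum $m'=\sum_{j\ge2}\min(Y_j,K)$ satisfies $m'\le m$, with equality if $Y^*\le K$. Its mean is $(1+o(1))N$, and its variance is at most $2dK=2N^2(\ln d)^{-3/2}$. The remaining claims follow from Chebyshev's inequality. ∎

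*Theorem 1:* As $d\to\infty$,

$$\begin{aligned}C_d&=\ln d+\ln\ln d+\tfrac32-\ln2+o(1),\\ C_d^\omega&=\ln d+\ln\ln d+\tfrac{13}8-\ln2+o(1),\\ C_d^{\exp}&=\ln d+\ln\ln d+1+o(1).\end{aligned}$$

*Proof:* By Propositions 1 and 3, it remains to prove the first two lower bounds, for regular $\psi$ with $\ell=1$. Fix $\delta\in(0,1)$. The $o(1)$ terms below depend on $\delta$, but not on $\psi$. Define

$$\beta(t)=\begin{cases}0,&t\le\delta,\\ \min(t,1),&t>\delta,\end{cases}\qquad\alpha(t)=\frac{1-\beta(t)}{1+\beta(t)},\qquad J=\int_\delta^1\frac{dt}{t(1+t)}=\ln\frac{1+\delta}{2\delta}.$$

We will bound from both sides the expectation of the non-negative variable

$$Z=\sum_{i=1}^dA_i\,(1+Y_i)^2\kappa_i(Y),\qquad A_i=\prod_{j\ne i}\alpha(Y_j/N).$$

*(i) Upper bound.* The weight $A_i$ does not depend on $Y_i$, and the factor $(1+Y_i)^2$ cancels the density of $Y_i$. Integrating first in $Y_i$, Proposition 4 gives $\mathbb EZ\le dD\,(\mathbb E\,\alpha(Y_1/N))^{d-1}$. By dominated convergence,

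$$N\,\mathbb E\big[1-\alpha(Y_1/N)\big]=\int_\delta^\infty\frac{(1-\alpha(t))N^2}{(1+Nt)^2}\,dt\ \to\ \int_\delta^\infty\frac{1-\alpha(t)}{t^2}\,dt=2J+1 .$$

Therefore

$$\frac{\mathbb EZ}d\le D\Big(1-\frac{2J+1+o(1)}{\ln d}\Big).\tag{5}$$

For the lower bound, we use disjoint events $\mathcal E_0,\dots,\mathcal E_d$. On $\mathcal E_0$, no coordinate of $Y$ exceeds $\delta N$. On $\mathcal E_k$, for $k\ge1$, the coordinate $Y_k$ exceeds $\delta N$ and no other does.

*(ii) No large coordinate.* On $\mathcal E_0$, all $A_i$ equal 1. Proposition 5, with $\beta=0$ and $w_i=1+Y_i$, gives

$$Z\ge\frac1M\Big(M+d-1-\sum_i\frac{Y_i^2}M\Big)^2\ge M+2(d-1)-2\sum_i\frac{Y_i^2}M,$$

where we used $(M+r)^2/M\ge M+2r$. Since $\mathbb E[Y_1;Y_1\le K]=\ln(1+K)-\frac K{1+K}$ and $\ln N/\ln d\to1$,

$$\frac{\mathbb E[M;\mathcal E_0]}d=\big(\ln(\delta N)-1+o(1)\big)\Big(1-\frac1{1+\delta N}\Big)^{d-1}=\ln(\delta N)-1-\frac1\delta+o(1).$$

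We also have $\mathbb P(\mathcal E_0)\to1$. For the last term, bound $Y_1^2/M$ by $2Y_1^2/N$ if $m\ge N/2$, and by $Y_1$ otherwise. By independence of $Y_1$ and $m$, and by Proposition 6,

$$\mathbb E\Big[\frac{Y_1^2}M;\,Y_1\le\delta N\Big]\le2\delta+\ln(1+\delta N)\,\mathbb P(m<N/2)=2\delta+o(1).$$

The same bound holds for every coordinate, so

$$\frac{\mathbb E[Z;\mathcal E_0]}d\ge\ln N+\ln\delta+1-\frac1\delta-4\delta-o(1).\tag{6}$$

*(iii) One large coordinate.* On $\mathcal E_1$, write $Y_1=Nt$ with $t>\delta$. Then $A_1=1$, and $A_j=\alpha(t)$ for $j\ge2$. Proposition 5, with $\beta=\beta(t)$ and $w=Y$, gives

$$Z\ge\Gamma:=\frac1M\Big[(1+\beta)\frac{Y_1m}M+(1-\beta)\Big(m-\sum_{j\ge2}\frac{Y_j^2}M\Big)\Big]^2 .$$

Note that $\sum_{j\ge2}Y_j^2/M\le Y^*$. For fixed $t$, Proposition 6 therefore shows that $\frac\Gamma N\mathbf 1\{Y^*\le\delta N\}$ converges in probability to

$$\gamma(t)=\frac1{1+t}\Big[\frac{(1+\beta)t}{1+t}+1-\beta\Big]^2=\begin{cases}\dfrac1{1+t},&\delta<t\le1,\\[8pt] \dfrac{4t^2}{(1+t)^3},&t\ge1.\end{cases}$$

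This variable is non-negative, so the lower limit of its expectation is at least $\gamma(t)$. Since $\Gamma$ does not depend on $\psi$, every $\mathcal E_k$ yields the same bound. By Fatou's lemma,

$$\begin{aligned}\frac1d\sum_{k=1}^d\mathbb E[Z;\mathcal E_k]&\ge\int_\delta^\infty\mathbb E\Big[\frac\Gamma N\mathbf 1\{Y^*\le\delta N\}\,\Big|\,Y_1=Nt\Big]\frac{N^2\,dt}{(1+Nt)^2}\\&\ge\int_\delta^\infty\frac{\gamma(t)}{t^2}\,dt-o(1)=\frac1\delta-\frac12-J-o(1).\end{aligned}\tag{7}$$

*(iv) Comparison.* Adding (6) and (7), we obtain

$$\frac{\mathbb EZ}d\ge\ln N+\frac12+\ln\delta-J-4\delta-o(1).$$

Dividing by the factor in (5) adds $2J+1+o(1)$ to the right-hand side. Thus

$$D\ge\ln N+\frac32+\ln\frac{1+\delta}2-4\delta-o(1).$$

Letting $d\to\infty$ and then $\delta\to0$ proves the claim for $C_d$.

*(v) $\omega$-potentials.* By Proposition 1, we may assume that $\psi(x)=\sum_if(x_i)$ with $f''\ge0$. We first show that

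$$f''(u)\ge\frac1u-2\qquad\text{for }\frac1{d-1}\le u\le1.$$

Let $r$ be the largest even integer with $r\le1/u$. Apply (3) at a point with $r$ coordinates equal to $u$, to a vector with entries $\pm1$ on these coordinates and 0 elsewhere. This gives $f''(u)\ge r$, which is also true if $r=0$, and $r>\frac1u-2$. It follows that

$$Q_x(e_1-x)\ge\sum_{j\ge2}f''(x_j)x_j^2\ge R:=\sum_{j\ge2:\ x_j\ge1/(d-1)}(x_j-2x_j^2).$$

Now fix $t$ as in (iii). With probability tending to 1, we have $M/(d-1)\le\ln^2d$. In that case, the coordinates $j\ge2$ omitted from $R$ have total mass at most $\sum_{j\ge2}\min(Y_j,\ln^2d)/M$. Also $\sum_{j\ge2}x_j^2\le Y^*/M$. By Proposition 6, $R\to\frac1{1+t}$ in probability.

On $\mathcal E_1$ we have $Z\ge Y_1^2R/M$. We can therefore replace $\Gamma$ by $\max\{\Gamma,Y_1^2R/M\}$, and $\gamma(t)$ by $\max\{\gamma(t),t^2/(1+t)^2\}$. This increases the integral in (7) by

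$$\int_3^\infty\Big(\frac1{(1+t)^2}-\frac4{(1+t)^3}\Big)dt=\frac18,$$

and we conclude as in (iv). ∎

### C. The tradeoff with smoothness

We now prescribe the smoothness as well. Let $D^\star(d,\epsilon)$ be the infimum of the numbers $D$ for which some $\psi$ has constants

$$\Big(\frac1{1+d\epsilon},\ \frac1{2\epsilon},\ D\Big).$$

In other words, we compare $D_{KL,\epsilon}$ with all divergences that satisfy the same two quadratic bounds. As $\epsilon$ varies, the condition number $L/\ell=\frac d2+\frac1{2\epsilon}$ takes every value greater than $\frac d2$.

This is essentially the whole feasible range, by a standard random sign argument. Indeed, take $k$ disjoint pairs of indices, and let $v=\sum\pm(e_i-e_j)$, with one independent uniform sign for each pair $\{i,j\}$. Then

$$\|v\|_1=2k,\qquad\mathbb E\,Q_x(v)\le4kL,\tag{8}$$

so $L/\ell\ge\lfloor d/2\rfloor$ always holds. The same vector shows that smoothness forces additional strong convexity on the faces of the simplex.

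*Proposition 7:* If $2\le n\le d$ and $d-n$ is even, then $D^\star(d,\epsilon)\ge C_n/(1+n\epsilon)$.

*Proof:* By Proposition 1, we may take $\psi$ regular. Let $x\in\Delta$ and a zero-sum vector $h$ be supported on the first $n$ coordinates, with $\|h\|_1=1$. Form $v$ by pairing the other $d-n$ coordinates. By (3) and (8), for any $s>0$,

$$Q_x(h)+\frac{s^2(d-n)}\epsilon\ge\mathbb E\,Q_x(h+sv)\ge\frac{(1+s(d-n))^2}{1+d\epsilon}.$$

The choice $s=\epsilon/(1+n\epsilon)$ gives

$$Q_x(h)\ge\frac{1+d\epsilon-(d-n)\epsilon}{(1+n\epsilon)^2}=\frac1{1+n\epsilon}.$$

Thus the restriction of $\psi$ to this face has constants $(\frac1{1+n\epsilon},\infty,D)$, so $(1+n\epsilon)D\ge C_n$. ∎

*Theorem 2:*

1) As $\epsilon\to0$, uniformly over all $d$ such that $\epsilon\ge1/(d\ln d)$,

$$\ln\Big(1+\frac1\epsilon\Big)-\Big(\ln2-\frac12\Big)-o(1)\ \le\ D^\star(d,\epsilon)\ \le\ \ln\Big(1+\frac1\epsilon\Big).$$

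If moreover $d\epsilon\to0$, then the lower bound is attained up to $o(1)$, by $\psi_{\epsilon,\rho_\star}$.

2) As $d\to\infty$, uniformly over $0<\epsilon\le1/(d\ln d)$, we have $(1+d\epsilon)D^\star(d,\epsilon)=C_d+o(1)$.

*Proof:* The upper bound in 1) is given by $D_{KL,\epsilon}$. For the lower bound, let $n$ be the largest integer with the parity of $d$ such that $n\ln n\le1/\epsilon$. Then $n\le d$. As $\epsilon\to0$, we have $n\to\infty$ and $\epsilon n\ln n\to1$. Theorem 1 gives $C_n=\ln\frac1\epsilon+\frac32-\ln2+o(1)$ and $n\epsilon C_n\to1$. By Proposition 7,

$$D^\star(d,\epsilon)\ge C_n-\frac{n\epsilon C_n}{1+n\epsilon}=\ln\frac1\epsilon+\frac12-\ln2+o(1).$$

When $d\epsilon\to0$, this matches (4) with $\rho=\rho_\star$.

For 2), note that $(1+d\epsilon)D^\star(d,\epsilon)$ is the infimum of $D/\ell$ subject to $L/\ell\le\frac d2+\frac1{2\epsilon}$. It is therefore at least $C_d$, and non-decreasing in $\epsilon$. At $\epsilon=1/N$, it is at most $C_d+o(1)$, by the proof of Proposition 3 and Theorem 1. ∎

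Since $\ln(1+\frac1\epsilon)$ is bounded when $\epsilon$ stays away from 0, the diameter of $D_{KL,\epsilon}$ is within an absolute additive constant of the optimum for all $d$ and all $\epsilon\ge1/(d\ln d)$. For small $\epsilon$, the excess is at most $0.194$. Part 2) shows that allowing condition numbers beyond $\frac12d(1+\ln d)$ brings no further gain asymptotically.

## V. Optimal interval regret and efficient projection

### A. A lower bound for all online algorithms

Consider an algorithm that chooses $x^{(\tau)}\in\Delta$ as a function of the past losses $g^{(1)},\dots,g^{(\tau-1)}\in[0,1]^d$. We say that it has an $(a,b)$-guarantee if, for every loss sequence, every interval $I$ of rounds and every action $i$,

$$\sum_{\tau\in I}\big(\langle g^{(\tau)},x^{(\tau)}\rangle-g_i^{(\tau)}\big)\le a+b|I|.$$

Let $a_d(b)$ be the infimum of the numbers $a\ge0$ for which such an algorithm exists.

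Regret on intervals is studied in [5], [10], and for two actions in [16]. If only intervals starting at the first round are counted, then exponential weights achieves $8ab=\ln d$ [6, Theorem 2.2]. The next theorem gives the exact cost of counting all intervals, in the limit of small $b$. Like the universality results of [8], [18], its proof builds a regularizer from the online problem, but here no constant factor is lost.

*Theorem 3:* For every $d\ge2$ and $b>0$, we have $8b\,a_d(b)\le C_d$, and

$$\lim_{b\to0}8b\,a_d(b)=C_d .$$

*Proof:* Take a regular $\psi$ with $\ell=1$ and $D$ arbitrarily close to $C_d$, and run (1) with a constant rate $\eta$. Let $h=x^{(\tau)}-x^{(\tau+1)}$. The optimality condition of (1) and strong convexity give the standard inequality

$$\eta\langle g^{(\tau)},x^{(\tau)}-e_i\rangle\le D_\psi(e_i,x^{(\tau)})-D_\psi(e_i,x^{(\tau+1)})+\eta\langle g^{(\tau)},h\rangle-\tfrac12\|h\|_1^2 .$$

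Since $\langle g^{(\tau)},h\rangle\le\frac12\|h\|_1$, the last two terms sum to at most $\eta^2/8$. Summing over $I$ gives a $(D/\eta,\eta/8)$-guarantee, and the first claim follows with $\eta=8b$.

Conversely, consider any algorithm with an $(a,b)$-guarantee. Along a loss sequence, define $z^{(0)}=0$ and

$$z^{(\tau)}_i=\big(z^{(\tau-1)}_i+\langle g^{(\tau)},x^{(\tau)}\rangle-g^{(\tau)}_i-b\big)_+ .$$

By induction, $z_i^{(\tau)}$ is the maximum, over possibly empty intervals $I$ ending at $\tau$, of the regret against $i$ on $I$ minus $b|I|$. Hence the set $\mathcal K$ of all vectors reachable in this way is contained in $[0,a]^d$. Define

$$\chi(x)=8b\sup_{z\in\mathcal K}\langle z,x\rangle .$$

Suppose that $x\pm h\in\Delta$ and $\|h\|_1=4b$. Let $g$ be the indicator vector of $\{i:h_i<0\}$, and let $g'=\mathbf 1-g$, so that $\langle g,h\rangle=-2b$ and $\langle g',h\rangle=2b$. Fix $z\in\mathcal K$ and a history that reaches it, and let $p$ be the next decision of the algorithm. Continuing this history with $g$ or with $g'$ produces $z',z''\in\mathcal K$ such that

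$$\begin{aligned}\langle z',x+h\rangle&\ge\langle z,x+h\rangle+\langle g,p-x\rangle+b,\\ \langle z'',x-h\rangle&\ge\langle z,x-h\rangle+\langle g',p-x\rangle+b.\end{aligned}$$

We add these inequalities, use $\langle\mathbf 1,p-x\rangle=0$, and take the supremum over $z$. Since $16b^2=\|h\|_1^2$, this gives

$$\chi(x+h)+\chi(x-h)-2\chi(x)\ge\|h\|_1^2 .\tag{9}$$

Inequality (9) extends to $\|h\|_1=4bk$ for any positive integer $k$. To see this, apply it with step $h/k$ at the points $x+jh/k$, $|j|<k$, and sum with weights $k-|j|$.

Now take a sequence of algorithms with $b\to0$ and $8ab\to\Lambda:=\liminf_{b\to0}8b\,a_d(b)$. Along a subsequence, the closures of the sets $8b\mathcal K$ converge in the Hausdorff metric to a compact set $\mathcal K_0\subset[0,\Lambda]^d$. The functions $\chi$ then converge uniformly to $\psi(x)=\max_{z\in\mathcal K_0}\langle z,x\rangle$. Shrinking $h$ to a multiple of $4b$ in norm and passing to the limit, we see that $\psi$ satisfies (9) whenever $x\pm h\in\Delta$.

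It follows that $s\mapsto\psi(y+s(x-y))-\frac{s^2}2\|x-y\|_1^2$ is continuous and midpoint convex, hence convex. Thus $D_\psi(x,y)\ge\frac12\|x-y\|_1^2$. Finally, if $\psi$ is differentiable at $y$ and $z\in\mathcal K_0$ attains the maximum at $y$, then $z$ is a subgradient there, so

$$D_\psi(x,y)=\psi(x)-\langle z,x\rangle\le\Lambda.$$

Therefore $C_d\le\Lambda$. ∎

### B. A pivot algorithm for the corrected divergence

It remains to compute the update (1) for $\psi=\psi_{\epsilon,\rho}$. In the variables $q_i=(x_i+\epsilon)/S$, it reads

$$\text{minimize }\sum_i\big(F(q_i)-z_iq_i\big)\quad\text{subject to }\sum_iq_i=1,\quad q_i\ge\epsilon':=\epsilon/S,\tag{10}$$

where $z=\nabla\psi(x^{(\tau)})-\eta_\tau g^{(\tau)}$. For $\rho=\rho_\star$, we have $F'(q)=1+\ln q$ when $q\le\frac12$, and $F'(q)=4q-1+\ln(1-q)$ otherwise.

The correction affects at most one coordinate, so the support can still be found by pivoting, as in [13]. We use medians [2] as pivots, as is done for related problems in [3], [11], [12].

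**Algorithm 1** Projection with $\psi_{\epsilon,\rho}$, to precision $\xi\in(0,1)$.

1. Relabel so that $z_1=\max_iz_i$. Set $y_j=e^{z_j-z_1}$, $\mathcal J=\{2,\dots,d\}$, $\mathcal I=\emptyset$, $T=0$.
2. While $\mathcal J\ne\emptyset$:
   - Let $y_j$ be a median of $(y_i)_{i\in\mathcal J}$. Set $\mathcal J^+=\{i\in\mathcal J:y_i\ge y_j\}$ and $T^+=T+\sum_{i\in\mathcal J^+}y_i$.
   - Set $s=\epsilon'/y_j$ and $p=1-(d-1-|\mathcal I|-|\mathcal J^+|)\epsilon'-sT^+$.
   - If $p>0$ and $1+\ln s<F'(p)$, move $\mathcal J^+$ from $\mathcal J$ to $\mathcal I$ and set $T=T^+$. Otherwise, set $\mathcal J=\{i\in\mathcal J:y_i>y_j\}$.
3. If $\mathcal I=\emptyset$, return $e_1$.
4. Set $B=1-(d-1-|\mathcal I|)\epsilon'$. Solve $1+\ln\frac{B-p}T=F'(p)$ by bisection on $[\frac1d,B]$, until the bracket has length at most $\frac\xi{2S}$. Let $p$ be its lower endpoint.
5. Set $q_1=p$, $q_j=(B-p)y_j/T$ for $j\in\mathcal I$, and $q_j=\epsilon'$ otherwise. Return $x=Sq-\epsilon\mathbf 1$.

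*Theorem 4:* Algorithm 1 returns a point of $\Delta$ within $\ell_1$ distance $\xi$ of the exact update. It uses $\mathcal O(d+\log(S/\xi))$ arithmetic operations and evaluations of $\exp$, $\ln$ and $F'$.

*Proof:* By Proposition 2, problem (10) has a unique solution $q^\star$. Its first coordinate is a largest one, since otherwise exchanging it with a larger coordinate would give a second solution. Thus $q_1^\star\ge\frac1d>\epsilon'$, and $q_j^\star\le\frac12$ for $j\ge2$. The KKT conditions then give $s^\star>0$ such that

$$F'(q_1^\star)=1+\ln s^\star,\qquad q_j^\star=\max(\epsilon',s^\star y_j)\quad(j\ge2).$$

Define $p(s)=1-\sum_{j\ge2}\max(\epsilon',sy_j)$ and $c(s)=1+\ln s-F'(p(s))$, with $c(s)=+\infty$ if $p(s)\le0$. Then $c(s^\star)=0$. Where $c$ is finite, it is continuous, and away from the breakpoints $\epsilon'/y_j$,

$$s\,c'(s)=1+F''(p(s))\sum_{j\ge2:\ sy_j>\epsilon'}sy_j>0,$$

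because $F''(p)>-\frac1{1-p}$ and the sum is at most $1-p$. Hence an index $j\ge2$ is in the support of the solution if and only if $c(\epsilon'/y_j)<0$.

This is the test in Step 2, since $\mathcal I\cup\mathcal J^+=\{i\ge2:y_i\ge y_j\}$ at each pass. The loop therefore ends with the support equal to $\{1\}\cup\mathcal I$. Each pass costs $\mathcal O(|\mathcal J|)$ and at least halves $\mathcal J$, for a total of $\mathcal O(d)$.

If $\mathcal I\ne\emptyset$, then $q_1^\star\in[\frac1d,B)$ solves the equation in Step 4. The difference of its two sides has derivative $-\frac1{B-p}-F''(p)<0$, since $B\le1$. The bisection thus brackets $q_1^\star$, and stops after $\mathcal O(\log(2S/\xi))$ steps. The output is feasible because $\frac1d\le p\le q_1^\star$, and its $\ell_1$ error is $2S(q_1^\star-p)\le\xi$. ∎

## VI. Conclusion

We determined, up to $o(1)$, the least diameter of a Bregman divergence that is 1-strongly convex in the $\ell_1$ norm on the simplex. Compared with the range $\ln d$ of the entropy, boundedness costs $\ln\ln d+\frac32-\ln2$. In the limit of small $b$, every online algorithm with an $(a,b)$-guarantee on all intervals pays the same cost. The generalized KL divergences are within an additive constant of the optimal tradeoff with smoothness, and $\omega$-potentials miss the optimal diameter by $\frac18$.

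Two questions remain open. When $d\epsilon$ stays bounded away from zero, Theorem 2 locates the constant term of $D^\star(d,\epsilon)$ only within an interval of length $\ln2-\frac12$. We also do not know the exact value of $C_d$ for any $d\ge4$.

## References

[1] G. Beretta, T. Cesari, and R. Colomboni. Generalized Pinsker inequality for Bregman divergences of negative Tsallis entropies. arXiv:2602.05744, 2026.

[2] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.*, 7(4):448–461, 1973.

[3] P. Brucker. An O(n) algorithm for quadratic knapsack problems. *Oper. Res. Lett.*, 3(3):163–166, 1984.

[4] N. Buchbinder, S. Chen, J. Naor, and O. Shamir. Unified algorithms for online learning and competitive analysis. In *COLT*, 2012.

[5] N. Cesa-Bianchi, P. Gaillard, G. Lugosi, and G. Stoltz. Mirror descent meets fixed share (and feels no regret). In *NIPS*, 2012.

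[6] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[7] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

[8] K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.

[9] N. Haghtalab, C. Musco, and B. Waggoner. Toward a characterization of loss functions for distribution learning. arXiv:1906.02652, 2019.

[10] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In *ICML*, 2009.

[11] M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *J. Mach. Learn. Res.*, 1:281–309, 2001.

[12] K. C. Kiwiel. Breakpoint searching algorithms for the continuous quadratic knapsack problem. *Math. Program.*, 112(2):473–491, 2008.

[13] W. Krichene, S. Krichene, and A. Bayen. Efficient Bregman projections onto the simplex. In *54th IEEE Conference on Decision and Control*, 2015.

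[14] F. Orabona and D. Pál. Scale-free online learning. *Theoret. Comput. Sci.*, 716:50–69, 2018.

[15] E. Ordentlich and M. J. Weinberger. A distribution dependent refinement of Pinsker's inequality. *IEEE Trans. Inform. Theory*, 51(5):1836–1840, 2005.

[16] R. Panigrahy and P. Popat. Optimal amortized regret in every interval. arXiv:1304.7577, 2013.

[17] T. Samakhoana and B. Grimmer. An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825, 2025.

[18] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *NIPS*, 2011.
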